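# The worst-case size of Bayesian nonparametric tests for multivariate locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya and Ghosal test a hypothesis about the spatial median by checking whether the null value lies in a Bayesian bootstrap credible ellipsoid. Their guarantee of asymptotic level $\alpha$ concerns one distribution at a time. We determine how far it is from being uniform. Fix a dimension $k\ge2$ and $\alpha<1/2$. Over elliptically symmetric densities whose scatter matrices have bounded condition number, the largest type I error converges to $\Pr(\chi^2_k>z_\alpha^2)$, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law. For $\alpha=0.05$ this is $0.26$ when $k=2$ and $0.99$ when $k=10$. Smooth, unimodal, spherical densities approach this value, and no closed convex credible set does worse. Without symmetry, the worst-case error tends to one at every credibility level. Both lower bounds extend to the two-sample test. If the posterior quantile is replaced by the chi-square quantile, the one-sample test has asymptotic level $\alpha$ uniformly over spherical densities if and only if $k\ge3$.

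**Keywords:** Bayesian bootstrap; credible region; spatial median; uniform validity; superharmonic function.

## 1. Introduction

The spatial sign test is a standard procedure for a multivariate location. Its null distribution is the same for all spherically symmetric densities, so its level does not depend on how peaked or heavy-tailed the data are (Oja and Randles, 2004).

Bhattacharya and Ghosal (2020) proposed a Bayesian competitor. Let $Y_1,\dots,Y_n$ be independent observations from a distribution $P$ on $\mathbb R^k$, with spatial median
$$\theta(P)=\arg\min_\theta P(|Y-\theta|-|Y|),$$
where $|\cdot|$ is the Euclidean norm. To test $H_0:\theta(P)=\theta_0$, they form an ellipsoid from the posterior mean and covariance of $\theta(P)$. Its radius is chosen to give posterior probability $1-\alpha$, and $H_0$ is rejected when $\theta_0$ lies outside. Their Theorems 1 and 2 state that the one-sample and two-sample type I errors tend to $\alpha$, for fixed distributions with locally bounded densities and unique spatial medians.

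In this paper we ask whether the convergence can be made uniform in $P$. It cannot, even under spherical symmetry, and we compute the loss exactly. For $k\ge2$, $\alpha<1/2$ and elliptical densities of bounded eccentricity, the worst-case size of the one-sample test converges to
$$\alpha_k^*=\Pr(\chi_k^2>z_\alpha^2).\tag{1}$$
The upper bound holds for every closed convex credible set, so by this criterion the ellipsoid is as bad as such a set can be. Without symmetry, the limit is one.

Under spherical symmetry with $k\ge3$, the loss is caused by taking the radius from the posterior. The same ellipsoid with the chi-square radius is uniformly asymptotically valid, although the posterior can be far from Gaussian. This repair fails for $k=2$. The dividing line comes from the function $1/|y|$, which is superharmonic exactly when $k\ge3$.

Section 2 reviews the test and related work. Section 3 gives the worst-case size, Section 4 treats chi-square calibration, and Section 5 gives numerical values. The proofs are in Section 6, followed by a discussion in Section 7.

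## 2. Overview of existing results

Throughout, $k\ge2$ and $0<\alpha<1/2$ are fixed, and all sampling distributions have Lebesgue densities. Put $U(y)=y/|y|$, with $U(0)=0$. Let $\Phi$ be the standard normal distribution function and $\chi^2_{k;\alpha}$ the upper $\alpha$-quantile of $\chi^2_k$.

The algorithm of Bhattacharya and Ghosal (2020) uses the Bayesian bootstrap limit of the Dirichlet process posterior. A posterior draw is
$$\tilde\theta=\arg\min_\theta\sum_{i=1}^nW_i|Y_i-\theta|,\qquad W_1,\dots,W_n\overset{iid}\sim\mathrm{Exp}(1).$$
For $n\ge3$, it is almost surely unique and lies in the convex hull of the data. Let $\Pi_n$ be either its conditional law given the data, or the empirical law of $B_n\to\infty$ independent draws. All our results cover both choices.

Write $\bar\theta$ and $S$ for the mean and covariance of $\Pi_n$, and set
$$Q_n(\theta)=\sup_{|v|=1}\frac{\{v\cdot(\theta-\bar\theta)\}^2}{v^TSv},\qquad C_n=\{\theta:Q_n(\theta)\le r_n\}.$$
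Here $0/0=0$, and $r_n$ is the smallest $r$ with $\Pi_n(Q_n\le r)\ge1-\alpha$. When $S$ is invertible, $Q_n(\theta)=(\theta-\bar\theta)^TS^{-1}(\theta-\bar\theta)$. The test rejects if $\theta_0\notin C_n$. Its pointwise theory rests on the Bernstein–von Mises theorem of Bhattacharya and Ghosal (2019).

The gap between pointwise and uniform level goes back to Bahadur and Savage (1956), and Romano (2004) studied it for the $t$-test. We compute size along drifting sequences of distributions, as in Andrews and Guggenberger (2010). Fraser (2011) showed that nonlinear parameters can separate credibility from coverage.

The closest results concern medians on the line. Knight (1998) studied the bootstrap in nonregular cases, where a sample quantile behaves like a monotone transform of a Gaussian variable. Our Lemmas 2 and 4 are multivariate, triangular-array counterparts of that description. Paul and Kuchibhotla (2024) and Takatsu and Kuchibhotla (2025) study other confidence sets that remain valid in such cases. Hahn and Liao (2021) showed that bootstrap second moments give conservative inference when the bootstrap distribution is consistent. Our Theorem 4 does not assume that consistency. We know of no earlier determination of the worst-case size of a credible or bootstrap ellipsoid for the spatial median.

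## 3. Worst-case size of the Bayesian tests

### 3.1 One-sample problem

Take $\theta_0=0$. For $\kappa\ge1$, let $\mathcal E_\kappa$ consist of the absolutely continuous laws of $RA\omega$, where

- $\omega$ is uniform on the unit sphere,
- $R>0$ is independent of $\omega$, and
- $A$ is symmetric with eigenvalues in $[1,\kappa]$.

Thus $\mathcal E_1$ is the class of spherical densities. Let $\mathcal S_0\subset\mathcal E_1$ consist of the densities that are infinitely differentiable, compactly supported, radially nonincreasing and bounded by one. Every member of $\mathcal S_0$ satisfies the assumptions of Bhattacharya and Ghosal (2020).

**Theorem 1.** *Fix $\kappa\ge1$, and let $\alpha_k^*$ be as in (1).*

*(i) If $C_n'$ is any data-dependent closed convex set with $\Pi_n(C_n')\ge1-\alpha$, then*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal E_\kappa}\Pr\nolimits_P(0\notin C_n')\le\alpha_k^*.$$

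*(ii) For the credible ellipsoid,*
$$\lim_{n\to\infty}\sup_{P\in\mathcal S_0}\Pr\nolimits_P(0\notin C_n)=\lim_{n\to\infty}\sup_{P\in\mathcal E_\kappa}\Pr\nolimits_P(0\notin C_n)=\alpha_k^*.$$

*(iii) If $P^{[m]}$ has density proportional to $|y|^{1/m-k}$ on the unit ball, then*
$$\lim_{m\to\infty}\liminf_{n\to\infty}\Pr\nolimits_{P^{[m]}}(0\notin C_n)=\alpha_k^*.$$

Part (iii) shows that a fixed distribution can come arbitrarily close to the worst case, once its density is allowed to be unbounded at the centre.

The mechanism is as follows. For a sharply peaked density, the posterior mean is driven by rare draws. It lies far from most of the posterior mass, in the direction of the standardized sum of signs $Z$. Near that mass the ellipsoid looks like a half-space with normal $Z$. The test therefore acts as a one-sided test in a direction chosen from the data, and rejects when $|Z|>z_\alpha$.

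The upper bound needs a restriction such as symmetry.

**Theorem 2.** *There are laws $P_n$ with spatial median $0$, each a mixture of three uniform distributions on balls, under which $Q_n(0)\to\infty$ in probability. Consequently $\Pr_{P_n}(0\notin C_n)\to1$ at every fixed credibility level. Along this sequence the covariance of $U(Y)$ has a positive definite limit, so the spatial sign test keeps its asymptotic level.*

The proofs work on the scale of the spatial distribution function
$$\Psi_P(\theta)=P\,U(\theta-Y)$$
(see Koltchinskii, 1997). It is the gradient of the strictly convex function $P(|Y-\theta|-|Y|)$. Hence it is continuous, monotone and injective, and $|\Psi_P|<1$.

Classical Bahadur representations, such as that of Chaudhuri (1992), linearize $\Psi_P$. Leaving it intact gives a statement that is uniform in $P$.

**Lemma 1.** *Let $P_n$ be any sequence of laws with densities and spatial median $0$, and put $\xi_n(\theta)=\sqrt{kn}\,\Psi_{P_n}(\theta)$. Under the joint law of the data and the weights, $\sup_n\mathrm E|\xi_n(\tilde\theta)|^q<\infty$ for every $q\ge1$, and*
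$$\xi_n(\tilde\theta)=\sqrt{k/n}\sum_{i=1}^nW_iU(Y_i)+o_P(1).$$

Let $Z_n=\sqrt{k/n}\sum_iU(Y_i)$, and let $\Lambda_n$ be the image of $\Pi_n$ under $\xi_n$. Let $\mathcal M_q$ be the Polish space of probability measures on $\mathbb R^k$ with finite $q$th moment. Convergence in $\mathcal M_q$ means weak convergence together with convergence of that moment.

**Lemma 2.** *Suppose also that $kP_n\{U(Y)U(Y)^T\}\to\Sigma$. Then, for every $q\ge1$,*
$$(Z_n,\Lambda_n)\rightsquigarrow(Z,\mathrm N_k(Z,\Sigma))\quad\text{in }\mathbb R^k\times\mathcal M_q,\qquad Z\sim\mathrm N_k(0,\Sigma).$$

For the upper bound, we need the images of half-spaces under $\Psi_P$ to have uniformly regular boundaries.

**Lemma 3.** *There is a constant $L=L(k,\kappa)$ with the following property. Let $P\in\mathcal E_\kappa$, let $|u|=1$, and let $\pi$ be the projection onto $u^\perp$. Then there is an odd $L$-Lipschitz function $\varphi$ on the open unit ball of $u^\perp$ such that*
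$$u\cdot\theta>0\quad\Longrightarrow\quad u\cdot\Psi_P(\theta)\ge\varphi(\pi\Psi_P(\theta)).$$

For spherical $P$, we have $\Sigma=I_k$ and $\Psi_P(\theta)=\psi_P(|\theta|)U(\theta)$, where $\psi_P$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. The next lemma reduces our spherical examples to Gaussian calculations.

**Lemma 4.** *Let $P_n\in\mathcal E_1$ and $\tau_n>0$. Suppose that*

- *$\sqrt{kn}\,\psi_{P_n}(\tau_nt)\to F(t)$ for each $t\ge0$, where $F$ is an increasing homeomorphism of $[0,\infty)$;*
- *for some $C$ and $m\ge1$, $|\theta|/\tau_n\le C(1+|\xi_n(\theta)|^m)$ on the convex hull of the support of $P_n$.*

*Put $G(x)=F^{-1}(|x|)U(x)$. For $X\sim\mathrm N_k(z,I_k)$, let $q_z(y)$ be the squared Mahalanobis distance of $y$ from the mean of $G(X)$, relative to the covariance of $G(X)$. Let $p(z)=\Pr\{q_z(G(X))\ge q_z(0)\}$. Then, with $Z\sim\mathrm N_k(0,I_k)$,*
$$Q_n(0)\rightsquigarrow q_Z(0),\qquad\liminf_n\Pr\nolimits_{P_n}(0\notin C_n)\ge\Pr\{p(Z)<\alpha\}.$$

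### 3.2 Two-sample problem

The two-sample test uses the centre $\bar\theta^{(1)}-\bar\theta^{(2)}$ and the matrix $S^{(1)}+S^{(2)}$. Its radius is the posterior quantile of the resulting quadratic form in $\tilde\theta^{(1)}-\tilde\theta^{(2)}$. It rejects equality of the medians if the ellipsoid excludes zero.

**Theorem 3.** *Let $n_1,n_2\to\infty$. The supremum of the two-sample type I error over pairs of laws in $\mathcal S_0$ has lower limit at least $\alpha_k^*$. The supremum over pairs of bounded, compactly supported densities with a common spatial median tends to one.*

## 4. Calibration by the chi-square quantile

Now keep the posterior mean and covariance, but reject when $Q_n(0)>\chi^2_{k;\alpha}$.

**Theorem 4.** *(i) If $k\ge3$, then*
$$\lim_{n\to\infty}\sup_{P\in\mathcal E_1}\Pr\nolimits_P\{Q_n(0)>\chi^2_{k;\alpha}\}=\alpha.$$

*(ii) If $k=2$, the lower limit of this supremum is strictly greater than $\alpha$, even over bounded, compactly supported spherical densities.*

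Part (i) requires no moments and no bound on the density. It implies that, for $k\ge3$, the radius $\max(r_n,\chi^2_{k;\alpha})$ gives a credible set that is also a uniform asymptotic confidence set over $\mathcal E_1$.

At any law where $r_n\to\chi^2_{k;\alpha}$ in probability and $Q_n(0)\rightsquigarrow\chi^2_k$, the modified and original tests agree with probability tending to one. They then have the same limiting power under contiguous alternatives.

The proof uses the following Gaussian facts. The formula for the mean is classical (Bock, 1975), and the first inequality is an application of the Cramér–Rao argument.

**Lemma 5.** *Let $X\sim\mathrm N_k(\mu e_1,I_k)$ with $\mu\ge0$. Let $w\ge0$ be nondecreasing and of at most polynomial growth. Then $w(|X|)X$ has mean $be_1$ and covariance $\mathrm{diag}(s_1,s_2,\dots,s_2)$, where*
$$b=\mu\,\mathrm E\,w(|X'|),\qquad b^2\le\mu^2s_1,\qquad s_2\ge\mathrm E\,w(|X|)^2,$$
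*and $X'\sim\mathrm N_{k+2}(\mu e_1,I_{k+2})$.*

## 5. Numerical illustration

By Theorem 1, the original test run at credibility $1-\alpha'>1/2$ has limiting worst-case size at most $\alpha$ over $\mathcal E_\kappa$ if and only if
$$\alpha'\le1-\Phi\big((\chi^2_{k;\alpha})^{1/2}\big).$$
Table 1 evaluates this bound and (1). No simulation is involved.

| $k$ | Limiting worst-case size | Largest admissible $\alpha'$ |
|---|---|---|
| 2 | 0.259 | $7.2\times10^{-3}$ |
| 3 | 0.439 | $2.6\times10^{-3}$ |
| 5 | 0.745 | $4.4\times10^{-4}$ |
| 10 | 0.988 | $9.4\times10^{-6}$ |

*Table 1. The credible ellipsoid test over $\mathcal E_\kappa$, with $\alpha=0.05$.*

## 6. Proofs

The lemmas are proved first, followed by the theorems. The letters $c,C$ denote positive constants that may change from line to line.

Since $\xi_n$ is injective, $\Lambda_n$ determines $\Pi_n$. When applying Lemma 2, we may therefore use Skorokhod's representation and assume that the convergence is almost sure.

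**Proof of Lemma 1.** Write $\Psi=\Psi_{P_n}$. For nonzero vectors $a,b$,
$$(a-b)\cdot\{U(a)-U(b)\}=\tfrac12(|a|+|b|)\,|U(a)-U(b)|^2.$$
Take $a=\theta-Y$ and $b=-Y$. Since $|a|+|b|\ge|\theta|$ and $\Psi(0)=0$, integration gives
$$P_n|U(\theta-Y)-U(-Y)|^2\le2|\Psi(\theta)|.\tag{2}$$

Let $f_\theta(w,y)=wU(\theta-y)$, and let $\mathbb G_n$ be the empirical process of the pairs $(W_i,Y_i)$. The subgraph of each coordinate of $f_\theta$ is described by a fixed Boolean combination of polynomial inequalities in $\theta$ and the variables. These coordinates therefore form a VC-subgraph class. The class is jointly Borel, and its envelope $w$ has a law that does not depend on $P_n$.

Theorems 2.6.7, 2.8.2, 2.8.3 and 2.14.1 of van der Vaart and Wellner (1996) give two facts, uniformly in the law of $Y$:

(a) every moment of $\sup_\theta|\mathbb G_nf_\theta|$ is bounded in $n$;

(b) if $\delta_n\to0$, then $\sup\{|\mathbb G_n(f_\theta-f_0)|:\mathrm E|f_\theta-f_0|^2\le\delta_n\}\to0$ in probability.

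At most one observation equals $\tilde\theta$. The subgradient condition at the minimum thus gives $|\sum_iW_iU(\tilde\theta-Y_i)|\le\max_iW_i$, that is,
$$|\sqrt n\,\Psi(\tilde\theta)+\mathbb G_nf_{\tilde\theta}|\le n^{-1/2}\max_iW_i.$$
The right side tends to zero in every $L_q$, so (a) gives the moment bound.

In particular, $|\Psi(\tilde\theta)|\le n^{-1/4}$ with probability tending to one. By (2), $\mathrm E|f_\theta-f_0|^2\le4|\Psi(\theta)|$. Hence (b) allows us to replace $\mathbb G_nf_{\tilde\theta}$ by $\mathbb G_nf_0=-n^{-1/2}\sum_iW_iU(Y_i)$. ∎

**Proof of Lemma 2.** The signs are bounded and centred, so $Z_n\rightsquigarrow Z$. Given the data, the sum $\sqrt{k/n}\sum_i(W_i-1)U(Y_i)$ has covariance $\Sigma+o_P(1)$, and the third absolute moments of its terms add up to $O(n^{-1/2})$. By Lyapunov's theorem and Lemma 1, the conditional law of $\xi_n(\tilde\theta)$ is within $o_P(1)$ of $\mathrm N_k(Z_n,\Sigma)$ in the bounded Lipschitz metric.

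Using $B_n$ draws changes the integral of any bounded continuous function by $O_P(B_n^{-1/2})$. A countable convergence-determining family then gives the claim in the weak topology for both versions of $\Pi_n$.

Finally, $\mathrm E\int|\xi|^{q+1}d\Lambda_n$ is bounded by Lemma 1. The sequence is therefore tight in $\mathcal M_q$, and converges there too. ∎

**Proof of Lemma 3.** Write $\Psi=\Psi_P$. For $y\in u^\perp$ with $|y|<1$, the function $P(|Y-\theta|-|Y|)-y\cdot\theta$ is strictly convex and coercive. Its minimizer $\vartheta(y)$ over $u^\perp$ satisfies $\pi\Psi(\vartheta(y))=y$. Define $\varphi(y)=u\cdot\Psi(\vartheta(y))$, which is odd by symmetry.

With $y=\pi\Psi(\theta)$, monotonicity gives
$$0\le\{\theta-\vartheta(y)\}\cdot\{\Psi(\theta)-\Psi(\vartheta(y))\}=(u\cdot\theta)\{u\cdot\Psi(\theta)-\varphi(y)\}.$$
This proves the implication.

For the Lipschitz property it suffices to show that, for $\theta,x\in u^\perp$, $|x|=1$ and $t>0$,
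$$|u\cdot\{\Psi(\theta+tx)-\Psi(\theta)\}|\le L\,x\cdot\{\Psi(\theta+tx)-\Psi(\theta)\}.\tag{3}$$
This property is preserved by rescaling and by mixing distributions. We may therefore take $Y=A\omega$, which almost surely lies off $u^\perp$.

Each curve $t\mapsto U(\theta+tx-Y)$ is at most a half circle, so Fubini's theorem applies to its derivative. Thus (3) follows if $|J(\theta)|\le LI(\theta)$ almost everywhere on each line in $u^\perp$, where
$$J(\theta)=\mathrm E\frac{(u\cdot Y)\,x\cdot(\theta-Y)}{|\theta-Y|^3},\qquad I(\theta)=\mathrm E\frac{1-\{x\cdot U(\theta-Y)\}^2}{|\theta-Y|}.$$
Since $u\perp x$ and $u\cdot\theta=0$,
$$I(\theta)\ge\mathrm E\frac{(u\cdot Y)^2}{|\theta-Y|^3}\ge\frac1{k(|\theta|+\kappa)^3}.\tag{4}$$

Suppose first that $|\theta|\ge2\kappa$. The function $y\mapsto x\cdot y/|y|^3$ changes by at most $C|\theta|^{-3}$ between $\theta$ and $\theta-Y$. As $\mathrm E(u\cdot Y)=0$, we get $|J(\theta)|\le C|\theta|^{-3}$, and (4) finishes this case.

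Now let $|\theta|\le2\kappa$. We have
$$|J(\theta)|\le\mathrm E|\theta-Y|^{-1}\le\mathrm E|A^{-1}\theta-\omega|^{-1}.\tag{5}$$
For $k\ge3$ the right side is bounded, and (4) again suffices.

For $k=2$, note that $A^{-1}\theta\perp Au$. Choose axes with $A^{-1}\theta=(t,0)$, $t\ge0$, and $Au$ along the second axis. Write $\omega=(\cos s,\sin s)$, where $s$ is the principal angle. Then
$$|u\cdot Y|\asymp|\sin s|,\qquad|\theta-Y|\asymp|1-t|+|s|.$$
For $t\ne1$, the expectations in (4) and (5) are thus all of order $\log(2+|1-t|^{-1})$. Every constant depends only on $k$ and $\kappa$. ∎

**Proof of Lemma 4.** Apply Lemma 2 with $q=4m$, in its almost sure form. The maps $G_n=\tau_n^{-1}\xi_n^{-1}$ converge to $G$ locally uniformly, because their radial parts are inverses of convergent increasing functions.

By the growth assumption, the law of $\theta/\tau_n$ under $\Pi_n$ converges, together with its first two moments, to the law of $G(X)$ with $X\sim\mathrm N_k(Z,I_k)$. That law has full support, so its covariance is invertible. Hence $Q_n(\tau_ny)\to q_Z(y)$ locally uniformly, which gives the first claim.

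The portmanteau theorem for closed sets gives
$$\limsup_n\Pi_n\{Q_n(\theta)\ge Q_n(0)\}\le p(Z).$$
Whenever the posterior probability on the left is below $\alpha$, we have $r_n<Q_n(0)$. Fatou's lemma completes the proof. ∎

**Proof of Lemma 5.** The form of the mean and covariance follows from symmetry. Put $\eta_k(\mu)=\mathrm E\,w(|X|)$. The variable $|X|^2$ is a Poisson$(\mu^2/2)$ mixture of $\chi^2_{k+2j}$ variables, and differentiating this series gives
$$\eta_k'=\mu(\eta_{k+2}-\eta_k)\ge0.$$
Differentiating the Gaussian density instead gives $\eta_k'=b-\mu\eta_k$. Hence $b=\mu\eta_{k+2}$, and
$$\eta_{k+2}\le\frac{db}{d\mu}=\mathrm{Cov}\{w(|X|)X_1,X_1\}\le\sqrt{s_1}.$$
This proves $b^2\le\mu^2s_1$.

Given the other coordinates, $w(|X|)^2$ is nondecreasing in $X_2^2$. Chebyshev's association inequality gives $s_2=\mathrm E\{w(|X|)^2X_2^2\}\ge\mathrm E\,w(|X|)^2$. ∎

**Proof of Theorem 1.** *Part (i).* Take any sequence $P_n\in\mathcal E_\kappa$. After passing to a subsequence, Lemma 2 applies with some $\Sigma\succeq\kappa^{-2}I_k$. If $0\notin C_n'$, the separating hyperplane theorem gives
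$$M_n:=\sup_{|u|=1}\Pi_n(u\cdot\theta>0)\ge1-\alpha.$$

Fix a sample point at which the convergence in Lemma 2 holds. Choose $u_n$ attaining $M_n$ to within $1/n$. With $\varphi_n$ and $\pi_n$ from Lemma 3, define
$$H_n(\xi)=u_n\cdot\xi-\sqrt{kn}\,\varphi_n(\pi_n\xi/\sqrt{kn}),\qquad|\xi|<\sqrt{kn}.$$
Then $M_n\le\Lambda_n(H_n\ge0)+1/n$.

The functions $H_n$ are odd and $(1+L)$-Lipschitz. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence on which $u_n\to u$ and $H_n\to H$ locally uniformly. The limit is odd and satisfies $H(\xi+tu)=H(\xi)+t$, so its zero set has measure zero. Along this subsequence,
$$\limsup_nM_n\le\rho:=\mathrm N_k(Z,\Sigma)(H>0).$$

Since $H$ is odd, $\mathrm N_k(-Z,\Sigma)(H>0)=1-\rho$. The total variation distance between these two Gaussian laws is $2\Phi(|\Sigma^{-1/2}Z|)-1$. Hence $\rho\le\Phi(|\Sigma^{-1/2}Z|)$, whichever subsequence was chosen. The reverse Fatou lemma gives
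$$\limsup_n\Pr(M_n\ge1-\alpha)\le\Pr(|\Sigma^{-1/2}Z|\ge z_\alpha)=\alpha_k^*.$$

*Part (iii).* Let $m\ge2$ and $\beta=1/m$. Under $P^{[m]}$, $\Pr(|Y|\le t)=t^\beta$ for $t\le1$. Put $\psi_0(t)=\mathrm E\{e_1\cdot U(te_1-\omega)\}$. The inequality $|U(a)-U(b)|\le2|a-b|/|b|$ gives $0<\psi_0(t)\le\min(1,2t)$ for $t>0$. A change of variable gives
$$\psi_{P^{[m]}}(t)=t^\beta\int_0^{1/t}\psi_0(1/s)\,\beta s^{\beta-1}\,ds.$$
Since $\beta<1$, the integral increases to a finite constant $c_\beta>0$ as $t\downarrow0$. It is also bounded below for $t\le1$. So Lemma 4 applies with $\tau_n=(c_\beta\sqrt{kn})^{-m}$ and
$$G(x)=|x|^{m-1}x.$$
Write $p_m$ for the corresponding function $p$.

Fix $z=\mu e_1$ with $\mu>0$, and apply Lemma 5 with $w(t)=t^{m-1}$. For every $K>0$,
$$b\ge\mu K^{m-1}\Pr(|X'|>K).$$
Thus $b$ grows faster than any exponential in $m$.

Gaussian integration by parts, followed by $X\cdot z\le(|X|^2+\mu^2)/2$, gives
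$$\mathrm E|X|^{2m}\le(2m-2+k)\,\mathrm E|X|^{2m-2}+\tfrac12\mathrm E|X|^{2m}+\tfrac12\mu^2\,\mathrm E|X|^{2m-2}.$$
Since $s_1\le\mathrm E|X|^{2m}$ and $s_2\ge\mathrm E|X|^{2m-2}$, it follows that $s_1/s_2\le4m+2k+\mu^2$. Expanding the quadratic form, we obtain for $x\ne0$
$$q_z(G(x))-q_z(0)\le\frac{|x|^m}{s_1}\Big\{(4m+2k+\mu^2)|x|^m-2b\,\frac{x_1}{|x|}\Big\}.$$

For each $x$ with $x_1>0$, the right side is negative for all large $m$. By the reverse Fatou lemma and rotational invariance,
$$\limsup_mp_m(z)\le\Phi(-|z|)\qquad\text{for all }z\ne0.$$
Therefore $\liminf_m\Pr\{p_m(Z)<\alpha\}\ge\Pr(|Z|>z_\alpha)=\alpha_k^*$. Lemma 4 and part (i) now give (iii).

*Part (ii).* Fix $m$. For each $n$, convolve $P^{[m]}$ with a smooth, compactly supported, radially nonincreasing kernel. Choose the kernel so narrow that the result is within $n^{-2}$ of $P^{[m]}$ in total variation. The rejection probability then changes by at most $1/n$.

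The new density is smooth, compactly supported and radially nonincreasing. A dilation makes it at most one and leaves the decision of the test unchanged. This produces a member of $\mathcal S_0$. Let $n\to\infty$ and then $m\to\infty$, and use (i) and (iii). ∎

The remaining proofs use one more identity. Since $\operatorname{div}U(y)=(k-1)/|y|$, the divergence theorem gives, for spherical $P$,
$$\frac{\psi_P(t)}t=\frac{k-1}k\;\mathrm E\Big[\frac1{\mathrm{vol}\{|\theta|\le t\}}\int_{|\theta|\le t}\frac{d\theta}{|\theta-Y|}\Big].\tag{6}$$
For the uniform law on the unit ball, $\theta\mapsto\mathrm E|\theta-Y|^{-1}$ is continuous, positive and bounded. Its function $\psi$ therefore has $\psi(t)/t$ tending to a positive limit as $t\downarrow0$, and $\psi(t)\asymp\min(t,1)$. Also $1-\psi(t)\le2/t$, by the bound on $|U(a)-U(b)|$ used above.

**Proof of Theorem 2.** We construct the laws before centring, which suffices by translation equivariance. Let $h=n^{-1/3}$. Let $P_n$ put mass $1/4$ uniformly on each of the balls of radius $1/n$ about $e_1$ and $-e_1$. Let it put mass $1/2$ uniformly on the ball of radius $n$ about $nhe_2$.

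All posterior draws and the true median lie in $\{|\theta|\le2n\}$. On that set,
$$\Psi_{P_n}(\theta)=\tfrac14a_+(\theta-e_1)+\tfrac14a_-(\theta+e_1)+\tfrac12a_0(\theta-nhe_2),$$
where, with $d_\pm=|\theta\mp e_1|$, the scalar coefficients satisfy
$$a_\pm=\frac{\psi(nd_\pm)}{d_\pm}\asymp\frac1{\max(d_\pm,1/n)},\qquad a_0\asymp\frac1n.$$

If $|\theta|\ge3$, then $U(\theta)\cdot\Psi_{P_n}(\theta)\ge c-Ch$, so $|\Psi_{P_n}(\theta)|$ is bounded away from zero for large $n$. If $|\theta|\le3$, the components orthogonal to $e_1$ satisfy
$$\Psi_{P_n}(\theta)^\perp=\Gamma\theta^\perp-\tfrac12a_0nhe_2,\qquad\Gamma=\tfrac14(a_++a_-)+\tfrac12a_0\ge c.\tag{7}$$
By symmetry the true median has first coordinate zero, and there $\Gamma\asymp1$. So (7) gives
$$\theta(P_n)=t_ne_2,\qquad t_n\asymp h.$$
The covariance of the signs about this median converges to $\tfrac12e_1e_1^T+I_k/(2k)$.

We claim that $\tilde\theta^\perp/h\to0$ in probability. Fix $\varepsilon\in(0,1)$, and suppose that $|\Psi_{P_n}(\theta)|\le h$ and $|\theta^\perp|\ge\varepsilon h$. For large $n$ we then have $|\theta|\le3$. Equation (7) gives $|\theta^\perp|\le Ch$ and $\Gamma\le C/\varepsilon$, and so $d_\pm\ge c\varepsilon$. It follows that
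$$e_1\cdot\Psi_{P_n}(\theta)=\tfrac14\{\operatorname{sign}(\theta_1-1)+\operatorname{sign}(\theta_1+1)\}+O_\varepsilon(h^2).$$
The two signs must cancel, because $|\Psi_{P_n}(\theta)|\le h$. Hence $|e_1\cdot\xi_n(\theta)|=O_\varepsilon(n^{-1/6})$.

By Lemma 1, however, $e_1\cdot\xi_n(\tilde\theta)$ has a nondegenerate normal limit, and $\Pr\{|\Psi_{P_n}(\tilde\theta)|>h\}\to0$. This proves the claim.

The two cases $|\theta|\le3$ and $3\le|\theta|\le2n$ also give $|\theta^\perp|/h\le C(1+|\xi_n(\theta)|^3)$. By Lemma 1, the convergence in the claim therefore holds in $L_2$. Consequently $\bar\theta_2=o_P(h)$ and $S_{22}=o_P(h^2)$, and
$$Q_n(\theta(P_n))\ge\frac{(t_n-\bar\theta_2)^2}{S_{22}}\to\infty\quad\text{in probability}.$$
Finally, $\int Q_n\,d\Pi_n\le k$, so Markov's inequality gives $r_n\le k/\alpha$. ∎

**Proof of Theorem 3.** Put $n=n_1$. Take the first law to be $P^{[m]}$. Take the second to be a smooth, radially nonincreasing density supported within distance $o(\tau_n)$ of the origin.

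Every draw of the second median is then $o(\tau_n)$. So the rescaled centre, matrix and posterior of the difference have the same limits as in Lemma 4, and the lower bound in Theorem 1(iii) carries over. Smooth the first law as in Theorem 1(ii), and dilate both laws by a common factor to place them in $\mathcal S_0$.

For the second claim, take the first law from Theorem 2. Take the second to be uniform on a ball of radius $o(h)$ about the same median. The quadratic form at zero again diverges. The posterior covariance of the difference is at most $2(S^{(1)}+S^{(2)})$, so the critical value is at most $2k/\alpha$. ∎

**Proof of Theorem 4.** *Part (i).* Let $k\ge3$, and take any sequence $P_n\in\mathcal E_1$. The function $\theta\mapsto|\theta-y|^{-1}$ is superharmonic, so its averages over concentric balls do not increase with the radius. By (6), $\psi_{P_n}(t)/t$ is nonincreasing. Hence
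$$\xi_n^{-1}(\xi)=w_n(|\xi|)\,\xi$$
for a nondecreasing function $w_n$, positive away from zero.

Use Lemma 2 in its almost sure form, and fix a sample point. The definition of $Q_n$ gives
$$\frac{Q_n(0)}{1+Q_n(0)}=\sup_{|v|=1}\frac{\big\{\int w_n(|\xi|)\,v\cdot\xi\,d\Lambda_n\big\}^2}{\int w_n(|\xi|)^2(v\cdot\xi)^2\,d\Lambda_n},\tag{8}$$
where the left side is read as one if $Q_n(0)=\infty$. Choose $v_n$ attaining the supremum to within $1/n$.

Fix $K>0$. The ratio does not change when $w_n$ is multiplied by a constant, so we may assume $w_n(K)=1$ for large $n$. Write the ratio at $v_n$ as $N_n^2/D_n^2$.

By Helly's selection theorem, every subsequence has a further subsequence on which $v_n\to v$ and $\min(w_n,1)\to w$ pointwise. The limit $w$ is nondecreasing and equals one on $[K,\infty)$. For $X\sim\mathrm N_k(Z,I_k)$, put
$$T=w(|X|)\,v\cdot X,\qquad D^2=\mathrm ET^2>0,\qquad\gamma^2=\Pr(|X|>K).$$

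The function $w$ has only countably many discontinuities. The extended continuous mapping theorem therefore gives
$$\liminf_nD_n\ge D,\qquad\int_{|\xi|\le K}w_n(|\xi|)\,v_n\cdot\xi\,d\Lambda_n\to\mathrm E(T;|X|\le K).$$
By the Cauchy–Schwarz inequality, the region $|\xi|>K$ contributes at most $D_n\Lambda_n(|\xi|>K)^{1/2}$ to $|N_n|$. Likewise $|\mathrm E(T;|X|>K)|\le D\gamma$. Lemma 5 gives $(\mathrm ET)^2\le|Z|^2\,\mathrm{Var}\,T$. Together these yield
$$\limsup_n\frac{|N_n|}{D_n}\le\frac{|\mathrm ET|}D+2\gamma\le\frac{|Z|}{\sqrt{1+|Z|^2}}+2\gamma.$$

The last bound does not depend on the subsequence. Letting $K\to\infty$ and using (8), we get $\limsup_nQ_n(0)\le|Z|^2$. The upper limit of the rejection probability is thus at most $\alpha$.

For the uniform law on the unit ball, Lemma 4 applies with linear $G$ and gives $Q_n(0)\rightsquigarrow\chi^2_k$. So the value $\alpha$ is attained.

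*Part (ii).* Let $k=2$, and let $\nu$ be uniform on the annulus $\{1\le|y|\le2\}$. In the plane, $\Delta|y|^{-1}=|y|^{-3}$. A Taylor expansion in (6) gives, as $t\to0$,
$$\psi_\nu(t)=c_1t+c_3t^3+O(t^5),\qquad c_1=\tfrac12\nu|Y|^{-1},\quad c_3=\tfrac1{16}\nu|Y|^{-3}>0.$$

Let $\tau_n=(2n)^{-1/2}$, and let $\nu_n$ be the image of $\nu$ under $y\mapsto\tau_ny$. For a fixed large $a$ and all large $n$, put
$$P_n=(1-a\tau_n)\nu+a\tau_n\nu_n.$$
Since $\psi_{P_n}(t)\ge ct$ on $[0,2]$, Lemma 4 applies with $F(t)=c_1t+a\psi_\nu(t)$.

Rescaling $G$ does not affect $q_z(0)$, so we may replace $F^{-1}$ by $g=c_1(1+a)F^{-1}$. Put $\varepsilon=ac_3/\{c_1(1+a)\}^3$, which is of order $a^{-2}$. We have
$$|g(s)-s+\varepsilon s^3|\le C\varepsilon^2(1+s^6),\qquad s\ge0,\tag{9}$$
with $C$ independent of $a$. For $s\le\delta a$, with $\delta$ a small constant, this follows by inverting the Taylor expansion. For $s>\delta a$, it follows from $0\le g(s)\le(1+a)s$.

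Let $z=\mu e_1$. In the plane,
$$\mathrm E(|X|^2X_1)=\mu(4+\mu^2),\qquad\mathrm{Cov}(|X|^2X_1,X_1)=4+3\mu^2.$$
By (9), uniformly over $\mu\le\log a$ as $a\to\infty$, the first coordinate of $G(X)$ has mean and variance
$$\mu-\varepsilon\mu(4+\mu^2)+o(\varepsilon),\qquad1-2\varepsilon(4+3\mu^2)+o(\varepsilon).$$
By symmetry, $q_z(0)$ is the squared mean divided by the variance. Hence
$$q_z(0)=\mu^2+4\varepsilon\mu^4+o(\varepsilon).$$

Write $\lambda=\chi^2_{2;\alpha}$. For large $a$, we have $q_z(0)>\lambda$ whenever $\lambda-\varepsilon\lambda^2\le|z|^2\le(\log a)^2$. Therefore
$$\liminf_n\Pr\nolimits_{P_n}\{Q_n(0)>\lambda\}\ge\alpha e^{\varepsilon\lambda^2/2}-e^{-(\log a)^2/2}.$$
Since $\varepsilon\asymp a^{-2}$, the right side exceeds $\alpha$ when $a$ is large. ∎

## 7. Discussion

The pointwise level of the credible ellipsoid test cannot be upgraded to a uniform level by assuming smoothness, unimodality, compact support, spherical symmetry and a common bound on the density. The exact limit of the worst-case size is $\Pr(\chi^2_k>z_\alpha^2)$, which tends to one with the dimension. The distributions that approach it are sharply peaked, so the result does not conflict with good behaviour in Gaussian or $t$ simulations.

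For spherical laws with $k\ge3$, it is enough to keep the critical value from falling below $\chi^2_{k;\alpha}$. The role of superharmonicity recalls Stein (1981), although here it acts through the spatial distribution function and not through a prior.

We have not determined the exact worst-case size of the two-sample test. We also leave open whether Theorem 1(i) holds for all centrally symmetric densities, and whether Theorem 4(i) extends to elliptical ones.

## References

Andrews, D. W. K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. *Econometric Theory*, 26:426–468.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27:1115–1122.

Bhattacharya, I. and Ghosal, S. (2019). Bayesian inference on multivariate medians and quantiles. arXiv:1909.10110.

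Bhattacharya, I. and Ghosal, S. (2020). Bayesian nonparametric tests for multivariate locations. arXiv:2007.00568.

Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics*, 3:209–218.

Chaudhuri, P. (1992). Multivariate location estimation using extension of $R$-estimates through $U$-statistics type approach. *Annals of Statistics*, 20:897–916.

Fraser, D. A. S. (2011). Is Bayes posterior just quick and dirty confidence? *Statistical Science*, 26:299–316.

Hahn, J. and Liao, Z. (2021). Bootstrap standard error estimates and inference. *Econometrica*, 89:1963–1977.

Knight, K. (1998). Bootstrapping sample quantiles in non-regular cases. *Statistics & Probability Letters*, 37:259–267.

Koltchinskii, V. I. (1997). $M$-estimation, convexity and quantiles. *Annals of Statistics*, 25:435–477.

Oja, H. and Randles, R. H. (2004). Multivariate nonparametric tests. *Statistical Science*, 19:598–605.

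Paul, M. and Kuchibhotla, A. K. (2024). Inference for median and a generalization of HulC. arXiv:2403.06357.

Romano, J. P. (2004). On non-parametric testing, the uniform behaviour of the $t$-test, and related problems. *Scandinavian Journal of Statistics*, 31:567–584.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151.

Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
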